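# Optimization by Transformed Gradients and Transformed Hessians

Claude

*Autonomous unpublished manuscript*

## Abstract

In the space transformation framework of Gratton, Vicente, and Zhang, the gradient of $f$ is seen only through bounded, non-degenerate, and consistent transformations. Their trust-region method needs $\mathcal O(\epsilon^{-2})$, $\mathcal O(\epsilon^{-1})$, and $\mathcal O(\log\epsilon^{-1})$ iterations in the nonconvex, convex, and strongly convex cases. We improve these bounds, by a new algorithm, when $f$ has a Lipschitz Hessian that is *also* available only in distorted form: through a symmetric matrix whose product with each vector has relative error at most a fixed $\rho<1$.

Given exact function values and known bounds on both distortions, the algorithm reaches an approximate second-order critical point of a function bounded from below in $\mathcal O(\epsilon^{-3/2})$ evaluations, which is the optimal order. The bound becomes $\mathcal O(\epsilon^{-1/2})$ if $f$ is convex and level-bounded. If $f$ is strongly convex, the asymptotic linear rate does not depend on the condition number. With only a Lipschitz gradient and no curvature information, the same algorithm retains the three original orders.

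In particular, the order $\epsilon^{-3/2}$ survives *any* fixed relative errors below one in the gradient and the Hessian simultaneously. For deterministic methods in high dimension, neither error can be raised to one. Our constants are large, but the overhead is determined by the distortions alone.

**Keywords:** Space transformation, inaccurate gradient, inaccurate Hessian, relative error, fractional summation, worst-case complexity

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x) \tag{1.1}$$

when the values of $f$ can be computed but its derivatives reach the algorithm in distorted form. Gratton, Vicente, and Zhang [11] describe the distortion by two matrices. A forward transformation $R$ carries the gradient to an auxiliary space, and a backward transformation $T$ carries steps back to $\mathbb R^n$. Both space decomposition and inaccurate gradients fit this description.

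Their main result [11, Theorems 3.1–3.4] gives global convergence and the three bounds recalled in the abstract. Section 7 of [11] leaves open whether the $\mathcal O(\epsilon^{-3/2})$ bound of second-order methods can be brought into the framework, noting that higher-order information would have to be transformed too. We show that it can, even if the Hessian undergoes an unknown transformation unrelated to that of the gradient.

### 1.1 Optimization based on transformed gradients

Trust-region methods have been known since Carter [4] to converge under relative gradient errors, and [11] quantifies their complexity. Li and Wright [14] find second-order critical points with relative gradient error $1/3$, but their bound remains of order $\epsilon^{-2}$ in the gradient tolerance. Vasin and Gasnikov [22] give lower bounds for linear-span gradient methods under relative errors.

With exact gradients and a Lipschitz Hessian, $\mathcal O(\epsilon^{-3/2})$ is attained by cubic regularization [16, 5] and by modified trust-region methods [7, 12]. Universal versions cover Hölder Hessians and give $\mathcal O(\epsilon^{-1/2})$ under convexity [8, 19]. The exact trust-region and cubic steps do not retain the nonconvex rate under a relative gradient error of $4/5$, even with exact Hessians (Example 4.1).

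### 1.2 Optimization based on transformed Hessians

The closest results that preserve $\mathcal O(\epsilon^{-3/2})$ with inexact derivatives make the errors vanish. Xu, Roosta, and Mahoney [23] require a Hessian error of order $\sqrt\epsilon$. Bellavia, Gurioli, Morini, and Toint [1] tighten the accuracy of all derivatives on demand. Gratton, Jerad, and Toint [9] bound the errors by powers of recent step lengths. For convex problems, additive Hessian errors are treated in [6], and spectral approximations with exact gradients in [18]. We know of no earlier $\mathcal O(\epsilon^{-3/2})$ bound that allows relative errors of fixed size in both the gradient and the Hessian.

The difficulty is that the two distortions accumulate. Each can rotate a vector by almost a right angle, so a Newton correction need not reduce the residual for any step length. We therefore combine all the corrections of an iteration, using the slowly decaying weights of a fractional sum [15].

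Several ingredients are borrowed.

- Lemma 3.2 is a passivity argument in the sense of Zames [24]. Arguments of this kind were applied to relative gradient noise in [13].
- Counting rejected trials through a margin follows the perceptron proof of Novikoff [17].
- The correction direction resembles the proximal residual of Solodov and Svaiter [20].
- Gradient-dependent shifts alternating with negative curvature steps appear in [10].
- An acceptance test involving the trial gradient appears in [12].

### 1.3 Organization of the paper and main results

Section 2 presents Algorithm 2.1. Section 3 analyzes it under the conditions of [11] on the transformations, a relative error bound on the curvature, and a smoothness condition with exponent $\nu\in[1,2]$. The algorithm needs bounds on the distortions, but not $\nu$, $\epsilon$, or any Lipschitz constant. Theorem 3.1 gives global convergence, and Theorems 3.2–3.4 give the following evaluation complexities.

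| Objective (bounded below) | Lipschitz gradient: [11], and here with $\nu=1$ | Lipschitz Hessian and transformed curvature: $\nu=2$ |
|---|---|---|
| nonconvex | $\epsilon^{-2}$ | $\epsilon^{-3/2}$, with second-order criticality |
| convex, level-bounded | $\epsilon^{-1}$ | $\epsilon^{-1/2}$ |
| strongly convex | $\log\epsilon^{-1}$, coefficient depending on $f$ | $\log\epsilon^{-1}$, coefficient independent of $f$ |

For $\nu=1$ we recover the orders of [11], though not its constants. We need neither its angle assumption on steps nor its requirement that the consistency constant exceed an algorithmic threshold. Section 4 treats inaccurate derivatives, sharpness, and space decomposition. Section 5 concludes.

### Notation

Norms are Euclidean or spectral. Subscripts $k$ count iterations, while superscripts $j$ count trials within an iteration. We write $g_k=\nabla f(x_k)$ and $f_{\inf}=\inf f$. Normalizing the zero vector yields an arbitrary unit vector.

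## 2 A framework for transformed gradients and Hessians

To *probe* a point $y$ is to evaluate $f(y)$ and receive the vectors $R\nabla f(y)$ and $TR\nabla f(y)$. The matrices $R$ and $T$ may change at every probe and may depend on the whole history. The algorithm is given constants $\tau,\kappa,\lambda>0$ and $\rho\in[0,1)$, whose meaning is specified in Subsection 3.1. From a probe it retains

$$G(y)=\frac{\|R\nabla f(y)\|}{\kappa},\qquad u(y)=\frac{TR\nabla f(y)}{\|TR\nabla f(y)\|}.$$

Its parameters are

$$c=\min\Big\{\frac{\kappa\lambda}{\tau},\frac{1-\rho}{4}\Big\},\qquad \beta=\frac{c^2}{4},\qquad \gamma=\frac{\arccos\rho}{\pi},\qquad N=\Big\lceil\Big(\frac{2000}{(1-\rho)c^2}\Big)^{1/\gamma}\Big\rceil. \tag{2.1}$$

Note that $0<\gamma\le1/2$. The weights $b_0=1$ and $b_l=b_{l-1}(l-1+\gamma)/l$ are the Taylor coefficients of $(1-z)^{-\gamma}$.

**Algorithm 2.1** Optimization by Transformed Gradients and Hessians

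Input: $x_0\in\mathbb R^n$, $\Delta_0>0$. Probe $x_0$ and set $(G_0,u_0)=(G(x_0),u(x_0))$.

For $k=0,1,2,\dots$, do the following.

1. **Curvature.** Obtain a symmetric matrix $B_k$ and set
$$\ell_k=\max\{0,-\lambda_{\min}(B_k)\},\qquad \Gamma_k=\max\{G_k,2\ell_k\Delta_k\},\qquad \Phi_k=f(x_k)+\beta\Delta_kG_k.$$
Stop if $\Gamma_k=0$. A probed point $y$ is *acceptable* if
$$f(y)+\beta\Delta_kG(y)\le\Phi_k-\frac\beta2\Delta_k\Gamma_k. \tag{2.2}$$

2. **Negative curvature.** If $2\ell_k\Delta_k>G_k$, take a unit vector $v$ with $B_kv=-\ell_kv$, probe both points $x_k\pm\Delta_kv$, and go to Step 4.

3. **Minimization with memory.** Set $\sigma_k=G_k/\Delta_k$ and $w^0=u_k$. For $j=1,\dots,N-1$, compute
$$p^j=\frac{cG_k}{40}\sum_{l=0}^{j-1}b_{j-l}w^l,\qquad s^j=-(B_k+\sigma_kI)^{-1}p^j,$$
and probe $y^j=x_k+s^j$. If $y^j$ is acceptable, go to Step 4. Otherwise let $w^j$ be the normalization of $s^j+\frac c4\Delta_ku(y^j)$.

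4. **Update.** If an acceptable $y$ was found, the iteration is *successful*: set $(x_{k+1},G_{k+1},u_{k+1})=(y,G(y),u(y))$ and $\Delta_{k+1}=\Delta_k$. Otherwise keep $x_k$, $G_k$, $u_k$ and set $\Delta_{k+1}=\Delta_k/2$.

Each iteration uses one curvature matrix and at most $N$ probes. Since $N$ depends only on the distortions, iteration and evaluation complexities have the same order. The merit values $\Phi_k$ never increase, and

$$\Phi_k-\Phi_{k+1}\ge\frac\beta2\Delta_k\Gamma_k\quad\text{if iteration }k\text{ is successful}. \tag{2.3}$$

We write $E_k=\Phi_k-f_{\inf}$ and $\mathcal L=\{x:f(x)\le\Phi_0\}$. The set $\mathcal L$ contains all the iterates. We assume that $g_0\ne0$.

## 3 Analysis of the framework

### 3.1 Assumptions and their consequences

**Assumption 3.1** (Objective function)**.** *The function $f$ is continuously differentiable and bounded from below. There exist $M\ge0$, $\nu\in[1,2]$, and symmetric matrices $H_k$ such that*

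$$\|\nabla f(x_k+s)-g_k-H_ks\|\le M\|s\|^\nu\quad\text{for all } k \text{ and } s\in\mathbb R^n.$$

An $L_f$-Lipschitz gradient gives $\nu=1$, $H_k=0$, and $M=L_f$. A Hessian that is Hölder continuous with exponent $\nu-1>0$ allows $H_k=\nabla^2f(x_k)$. The algorithm never sees $H_k$.

**Assumption 3.2** (Transformed gradients)**.** *At every probe, with $g=\nabla f(y)$,*

$$\|T\|\le\tau,\qquad \|Rg\|\ge\kappa\|g\|,\qquad g^{\mathsf T}TRg\ge\lambda\|Rg\|^2.$$

These are Assumptions 3.5–3.7 of [11], with any $\lambda>0$ allowed. As $\|TRg\|\le\tau\|Rg\|$, they imply

$$cG(y)\le u(y)^{\mathsf T}\nabla f(y)\le\|\nabla f(y)\|\le G(y). \tag{3.1}$$

**Assumption 3.3** (Transformed curvature)**.** *For all $k$ and $s$, we have $\|(H_k-B_k)s\|\le\rho\|B_ks\|$.*

The choice $B_k=H_k=0$ is admissible when $\nu=1$, so the setting of [11] is included.

Up to scaling, Assumption 3.3 is Assumption 3.2 imposed on the vectors $H_ks$. Suppose that a symmetric matrix $\hat B$ satisfies

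$$\|\hat Bs\|\ge\kappa'\|H_ks\|,\qquad (H_ks)^{\mathsf T}\hat Bs\ge\lambda'\|\hat Bs\|^2\quad\text{for all }s, \tag{3.2}$$

where $\kappa',\lambda'>0$ and $\kappa'\lambda'\le1$. Then $B_k=\hat B/(\kappa'^2\lambda')$ satisfies Assumption 3.3 with $\rho=\sqrt{1-(\kappa'\lambda')^2}$ (Appendix A).

**Lemma 3.1** (Shifted curvature)**.** *Under Assumption 3.3, let $\sigma>0$ with $\sigma\ge2\ell_k$, and let $P=B_k+\sigma I$. Then*

$$\|P^{-1}\|\le\frac2\sigma,\qquad \|(H_k+\sigma I)P^{-1}-I\|\le\rho,\qquad H_k+\sigma I\succ0.$$

*In particular, $\lambda_{\min}(H_k)\ge-2\ell_k$.*

*Proof.* Every eigenvalue $b$ of $B_k$ satisfies $b+\sigma\ge\max\{\sigma/2,|b|\}$. Hence $P\succeq(\sigma/2)I$ and $\|B_ks\|\le\|Ps\|$. Thus $\|(H_k-B_k)P^{-1}\|\le\rho$, which is the second claim.

It follows that the symmetric matrices $P+t(H_k-B_k)$ are nonsingular for $t\in[0,1]$. They are positive definite at $t=0$, and hence at $t=1$. Letting $\sigma$ decrease to $2\ell_k$ gives the last claim. □

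### 3.2 The critical lemma: A bound on the average margin

The next lemma concerns arbitrary unit vectors and a matrix that need not be symmetric. The weights are chosen so that their phase lag fits within the angle left over by that matrix.

**Lemma 3.2** (Average margin)**.** *Let $\|A-I\|\le\rho$, $\alpha>0$, and $g\in\mathbb R^n$. For unit vectors $w^0,\dots,w^{N-1}$, define $p^j=\alpha\sum_{l<j}b_{j-l}w^l$. Then*

$$\frac1N\sum_{j=0}^{N-1}(w^j)^{\mathsf T}(g-Ap^j)\le\frac{5\|g\|^2}{2\alpha(1-\rho)N^\gamma}+2\alpha.$$

*Proof.* Let $\langle\cdot\rangle$ denote the mean over $\theta\in[-\pi,\pi]$, and define

$$K(\theta)=(1-e^{\mathrm i\theta})^{-\gamma},\qquad W(\theta)=\sum_{j=0}^{N-1}w^je^{\mathrm ij\theta},\qquad Z(\theta)=\sum_{j=0}^{N-1}e^{\mathrm ij\theta}.$$

The function $K$ is integrable. Its Fourier coefficients are $b_l$ for $l\ge0$ and zero for $l<0$. This follows from the power series by dominated convergence, since $|1-re^{\mathrm i\theta}|\ge|1-e^{\mathrm i\theta}|/2$ for $0\le r\le1$. Therefore

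$$S:=\sum_{0\le l\le j<N}b_{j-l}(w^j)^{\mathsf T}Aw^l=\langle K\,W^*AW\rangle.$$

We have $|\arg K|\le\gamma\pi/2$ and $|W^*AW-\|W\|^2|\le\rho\|W\|^2$. Moreover, $\cos(\gamma\pi/2)=\sqrt{(1+\rho)/2}\ge(1+\rho)/2$. Taking real parts gives

$$S\ge\big(\cos(\gamma\pi/2)-\rho\big)\langle|K|\|W\|^2\rangle\ge\frac{1-\rho}2\langle|K|\|W\|^2\rangle. \tag{3.3}$$

Next, $|K|^{-1}\le|\theta|^\gamma$ and $|Z|\le\min\{N,\pi/|\theta|\}$. Splitting the integral at $|\theta|=\pi/N$ and using $\gamma\le1/2$, we obtain

$$\langle|K|^{-1}|Z|^2\rangle\le\frac{2\pi^\gamma}{1-\gamma^2}N^{1-\gamma}\le5N^{1-\gamma}.$$

The vector $\bar w=\sum_jw^j$ equals $\langle W\bar Z\rangle$. The Cauchy–Schwarz inequality and (3.3) yield

$$\|\bar w\|^2\le5N^{1-\gamma}\langle|K|\|W\|^2\rangle\le\frac{10N^{1-\gamma}}{1-\rho}S.$$

Since $b_0=1$ and $\|A\|\le2$,

$$\sum_j(w^j)^{\mathsf T}(g-Ap^j)=\bar w^{\mathsf T}g-\alpha S+\alpha\sum_j(w^j)^{\mathsf T}Aw^j\le\|\bar w\|\|g\|-\frac{\alpha(1-\rho)}{10N^{1-\gamma}}\|\bar w\|^2+2\alpha N.$$

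Maximizing over $\|\bar w\|$ and dividing by $N$ completes the proof. □

### 3.3 Key facts about successful iterations

Define

$$\Lambda=\frac{cN^\gamma}{10}\ge1,\qquad \bar M=\max\Big\{\frac{40M\Lambda^\nu}{c},\ \frac{G_0}{\Delta_0^\nu}\Big\}. \tag{3.4}$$

Every trial step $s$ of iteration $k$ satisfies

$$\|s\|\le\Lambda\Delta_k. \tag{3.5}$$

This is clear in Step 2. In Step 3 it follows from $\|(B_k+\sigma_kI)^{-1}\|\le2\Delta_k/G_k$ and

$$\sum_{l=0}^jb_l=\prod_{l=1}^j\Big(1+\frac\gamma l\Big)\le(ej)^\gamma\le2N^\gamma.$$

If $\Gamma_k\ge\bar M\Delta_k^\nu$, then (3.5) gives $M\|s\|^\nu\le c\Gamma_k/40$. Assumption 3.1 and integration along the step then give

$$\|\nabla f(x_k+s)-g_k-H_ks\|\le\frac c{40}\Gamma_k, \tag{3.6}$$

$$f(x_k+s)-f(x_k)\le g_k^{\mathsf T}s+\frac12s^{\mathsf T}H_ks+\frac c{40}\Gamma_k\|s\|. \tag{3.7}$$

A probe concerns the gradient of $f$, whereas Lemma 3.2 will be applied to the residual of a shifted Newton equation. The following lemma links the two.

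**Lemma 3.3** (Margin of a rejected trial)**.** *Under Assumptions 3.1–3.3, suppose that $\Gamma_k\ge\bar M\Delta_k^\nu$ and that $y^j$ in Step 3 is not acceptable. Then $r^j=g_k+(H_k+\sigma_kI)s^j$ satisfies*

$$(w^j)^{\mathsf T}r^j\ge\frac{cG_k}8.$$

*Proof.* In Step 3 we have $\Gamma_k=G_k$. Drop the superscripts and put $a=c/4$, $t=\|s\|/\Delta_k$, and $u=u(y)$. Then $\beta=ac=4a^2$ and $c/40=a/10$.

By Lemma 3.1,

$$g_k^{\mathsf T}s+\tfrac12s^{\mathsf T}H_ks=r^{\mathsf T}s-\tfrac12s^{\mathsf T}(H_k+\sigma_kI)s-\tfrac{\sigma_k}2\|s\|^2\le r^{\mathsf T}s-\tfrac{\sigma_k}2\|s\|^2.$$

Hence (3.7) gives

$$\frac{f(y)-f(x_k)}{\Delta_k}\le\frac{r^{\mathsf T}s}{\Delta_k}+G_k\Big(\frac{at}{10}-\frac{t^2}2\Big).$$

By (3.1), (3.6), and $g_k+H_ks=r-\sigma_ks$,

$$\beta G(y)\le a\,u^{\mathsf T}\nabla f(y)\le a\,u^{\mathsf T}r+G_k\Big(at+\frac{a^2}{10}\Big).$$

As (2.2) fails, the two left-hand sides add up to more than $\beta G_k/2=2a^2G_k$. Also,

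$$2a^2+\frac{t^2}2-at=\frac12\Big(t-\frac{8a}5\Big)^2+\frac{3at}5+\frac{18a^2}{25}\ge\frac{3a}5(t+a).$$

Consequently,

$$r^{\mathsf T}\Big(\frac s{\Delta_k}+au\Big)>G_k\Big(\frac{3a}5-\frac a{10}\Big)(t+a)=\frac{cG_k}8(t+a).$$

The vector $s/\Delta_k+au$ is therefore nonzero. Its norm is at most $t+a$, and its normalization is $w^j$. □

**Proposition 3.1.** *Under Assumptions 3.1–3.3, iteration $k$ is successful whenever $\Gamma_k\ge\bar M\Delta_k^\nu$.*

*Proof.* Suppose first that Step 3 is executed and every trial is rejected. Set $A=(H_k+\sigma_kI)(B_k+\sigma_kI)^{-1}$. Then $\|A-I\|\le\rho$ by Lemma 3.1, and $r^j=g_k-Ap^j$.

Each margin $(w^j)^{\mathsf T}(g_k-Ap^j)$ is at least $cG_k/8$. This follows from Lemma 3.3 for $j\ge1$, and from (3.1) for $j=0$, where $p^0=0$. On the other hand, Lemma 3.2 with $\alpha=cG_k/40$ bounds their average by

$$\frac{100G_k}{c(1-\rho)N^\gamma}+\frac{cG_k}{20}\le\frac{cG_k}{10}.$$

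This is a contradiction, because $G_k>0$.

Suppose next that Step 2 applies, so that $\Gamma_k=2\ell_k\Delta_k>G_k$. Assumption 3.3 gives $v^{\mathsf T}H_kv\le-(1-\rho)\ell_k$ and $\|H_kv\|\le2\ell_k$. Consider the step $s=\pm\Delta_kv$ with $g_k^{\mathsf T}s\le0$, and let $y=x_k+s$. By (3.7) and $1-\rho\ge4c$,

$$f(y)-f(x_k)\le-\frac{39}{40}c\Delta_k\Gamma_k.$$

By (3.6), $\|\nabla f(y)\|\le3\Gamma_k$. Hence $\beta G(y)\le3c\Gamma_k/4$ by (3.1), and

$$f(y)+\beta\Delta_kG(y)\le f(x_k)-\frac9{40}c\Delta_k\Gamma_k.$$

This implies (2.2), because $f(x_k)\le\Phi_k$ and $\beta/2\le c/32$. □

For $0<\epsilon<G_0$, define

$$\delta_\epsilon=(\epsilon/\bar M)^{1/\nu},\qquad U_\epsilon=\log_2(2\Delta_0/\delta_\epsilon),$$

$$k^g_\epsilon=\min\{k:G_k\le\epsilon\},\qquad k_\epsilon=\min\{k:G_k\le\epsilon\text{ and }2\ell_k\delta_\epsilon\le\epsilon\}.$$

Then $k_\epsilon^g\le k_\epsilon$, and the observable condition $G_k\le\epsilon$ certifies $\|g_k\|\le\epsilon$. If the algorithm stops, its last iterate meets both conditions.

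**Lemma 3.4** (Lower bounds for the radius)**.** *Under Assumptions 3.1–3.3, the following statements hold.*

1. *We have $\Delta_k\ge\delta_\epsilon/2$ for $k\le k_\epsilon$, and $\Gamma_k\ge\epsilon/2$ for $k<k_\epsilon$. At most $U_\epsilon$ iterations before $k_\epsilon$ are unsuccessful.*
2. *For every $k$ there is an $l\le k$ with $\Delta_l\le2\Delta_k$ and $G_l\le\bar M\Delta_l^\nu$.*

*Proof.* For $k<k_\epsilon$ we have $\Gamma_k\ge\epsilon\min\{1,\Delta_k/\delta_\epsilon\}$. If also $\Delta_k\le\delta_\epsilon$, then

$$\Gamma_k\ge\epsilon(\Delta_k/\delta_\epsilon)^\nu=\bar M\Delta_k^\nu,$$

and the iteration is successful. Since $\Delta_0\ge\delta_\epsilon$ by (3.4), the first statement follows.

For the second, take the last unsuccessful iteration $l<k$ and apply Proposition 3.1. If there is none, take $l=0$ and use (3.4). □

### 3.4 Global convergence

**Theorem 3.1.** *Under Assumptions 3.1–3.3, Algorithm 2.1 either stops at a stationary point or satisfies $\liminf_{k\to\infty}\|g_k\|=0$. If it does not stop, then:*

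1. *$\|g_k\|\to0$ provided that $\nabla f$ is uniformly continuous on $\mathcal L$;*
2. *$f(x_k)\to f_{\inf}$ and $\|g_k\|\to0$ provided that $f$ is convex and level-bounded.*

*Proof.* If $\liminf G_k>0$, Proposition 3.1 leaves only finitely many unsuccessful iterations. Then (2.3) drives $\Phi_k$ to $-\infty$, which is impossible. Hence $\liminf G_k=0$.

For item 1 we use the argument of Thomas [21]. By (2.3) and (3.5), $\sum_k\|g_k\|\|x_{k+1}-x_k\|<\infty$. Suppose that $\|g_k\|\ge2\varepsilon>0$ for infinitely many $k$. For each such $k$, let $k'$ be the first later index with $\|g_{k'}\|<\varepsilon$. Then

$$\|x_{k'}-x_k\|\le\varepsilon^{-1}\sum_{l\ge k}\|g_l\|\|x_{l+1}-x_l\|\to0,$$

while $\|g_{k'}-g_k\|>\varepsilon$. This contradicts uniform continuity.

For item 2, the set $\mathcal L$ is compact, so item 1 applies. Let $D$ be its diameter and $\bar D=D+\beta\Delta_0$. Convexity gives $f(x_k)-f_{\inf}\le D\|g_k\|$, and hence

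$$E_k\le\bar DG_k. \tag{3.8}$$

As $E_k$ is non-increasing, it tends to zero. □

### 3.5 Worst-case complexity

#### 3.5.1 Nonconvex case

**Theorem 3.2.** *Under Assumptions 3.1–3.3, for $0<\epsilon<G_0$,*

$$k_\epsilon\le\frac{8E_0\bar M^{1/\nu}}{\beta}\,\epsilon^{-1-1/\nu}+U_\epsilon.$$

*At $k=k_\epsilon$ we have $\|g_k\|\le\epsilon$ and $\lambda_{\min}(H_k)\ge-\bar M^{1/\nu}\epsilon^{1-1/\nu}$.*

*Proof.* By (2.3) and Lemma 3.4, each successful iteration before $k_\epsilon$ reduces $E_k\ge0$ by at least $\beta\delta_\epsilon\epsilon/8$. At most $U_\epsilon$ other iterations occur. The final claim follows from (3.1) and Lemma 3.1. □

For a Lipschitz Hessian, the theorem gives

$$\|\nabla f(x_k)\|\le\epsilon,\qquad \nabla^2f(x_k)\succeq-\sqrt{\bar M\epsilon}\,I$$

after $\mathcal O(\epsilon^{-3/2})$ evaluations. The bound involves neither $n$ nor any upper bound on $\|\nabla^2f\|$ or $\|B_k\|$.

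#### 3.5.2 Convex case

**Theorem 3.3.** *Let $f$ be convex and level-bounded. Under Assumptions 3.1–3.3, for $0<\epsilon<G_0$,*

$$k_\epsilon^g\le\frac{12\bar D\bar M^{1/\nu}}{\beta}\,\epsilon^{-1/\nu}+1+U_\epsilon,$$

*where $D$ and $\bar D$ are as in (3.8). At $k=k_\epsilon^g$ we also have $f(x_k)-f_{\inf}\le D\epsilon$.*

*Proof.* With $l$ from Lemma 3.4, inequality (3.8) gives $E_k\le E_l\le\bar D\bar M(2\Delta_k)^\nu$. By (2.3) and (3.8), a successful iteration therefore satisfies

$$E_k-E_{k+1}\ge\frac{\beta}{4\bar D}(\bar D\bar M)^{-1/\nu}E_k^{1+1/\nu}.$$

If $E_{k+1}>0$, the convexity of $t\mapsto t^{-1/\nu}$ yields

$$E_{k+1}^{-1/\nu}-E_k^{-1/\nu}\ge\frac{\beta}{4\nu\bar D}(\bar D\bar M)^{-1/\nu}.$$

Thus at most $4\nu\bar D/(\beta\delta_\epsilon)$ successful iterations have $E_{k+1}>\bar D\epsilon$. At most one has $E_k>\bar D\epsilon\ge E_{k+1}$.

Each remaining successful iteration before $k_\epsilon^g$ starts with $E_k\le\bar D\epsilon$ and reduces $E_k$ by at least $\beta\delta_\epsilon\epsilon/4$. There are at most $4\bar D/(\beta\delta_\epsilon)$ of these. We conclude by adding $U_\epsilon$ and using $\nu\le2$. □

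#### 3.5.3 Strongly convex case

For a $\varsigma$-strongly convex $f$, put

$$Q=\frac{\bar M^2\Delta_0^{\nu-1}}{2\varsigma}+\beta\bar M,\qquad q=\beta\sqrt\varsigma\,Q^{-1/(1+\nu)},\qquad \mu=\begin{cases}\min\{1,q\}&\text{if }\nu=1,\\ 1&\text{if }\nu>1.\end{cases}$$

**Theorem 3.4.** *Let $f$ be $\varsigma$-strongly convex. Under Assumptions 3.1–3.3, there is a $K_0$, depending on the problem but not on $\epsilon$, such that*

$$k_\epsilon^g\le K_0+\frac{10}{\mu}\log\frac{G_0}{\epsilon}\quad\text{for }0<\epsilon<G_0.$$

*In particular, if $\nu>1$, the number of probes is at most $10N\log(G_0/\epsilon)+\mathcal O(1)$, where $N$ is independent of $f$.*

*Proof.* Strong convexity gives $E_k\le G_k^2/(2\varsigma)+\beta\Delta_kG_k$. Applying this at the index $l$ of Lemma 3.4 shows that

$$E_k\le E_l\le Q(2\Delta_k)^{1+\nu}.$$

Applying it at $k$ shows that either $\beta\Delta_kG_k\ge E_k/2$ or $G_k^2\ge\varsigma E_k$. By (2.3), every successful iteration thus satisfies

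$$E_k-E_{k+1}\ge\frac{E_k}4\min\{1,qE_k^{-\vartheta}\},\qquad \vartheta=\frac12-\frac1{1+\nu}.$$

If $\nu>1$ and $E_k^\vartheta>q$, the concavity of $t\mapsto t^\vartheta$ gives $E_{k+1}^\vartheta\le E_k^\vartheta-\vartheta q/4$. This can happen at most $4E_0^\vartheta/(\vartheta q)$ times. Every other successful iteration has $E_{k+1}\le(1-\mu/4)E_k$.

For $k<k_\epsilon^g$ we have $E_k\ge\beta\Delta_kG_k\ge\beta\delta_\epsilon\epsilon/2$. The number of successful iterations of the latter kind is therefore at most

$$1+\frac4\mu\log\frac{2E_0}{\beta\delta_\epsilon\epsilon}.$$

After adding $U_\epsilon$, the coefficient of $\log(G_0/\epsilon)$ is $4(1+1/\nu)/\mu+1/(\nu\log2)\le10/\mu$. □

## 4 Inaccurate derivatives and space decomposition

### 4.1 Gradients and Hessians with bounded relative errors

Suppose that the available vectors $\hat g$ and symmetric matrices $\hat B$ satisfy

$$\|\hat g-\nabla f(x)\|\le\zeta\|\nabla f(x)\|,\qquad \|\hat Bs-\nabla^2f(x)s\|\le\rho\|\nabla^2f(x)s\|\quad\text{for all }s. \tag{4.1}$$

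The errors may be adversarial, and the two levels need not be related.

**Theorem 4.1.** *Let $f$ be bounded from below with a Lipschitz Hessian, and let (4.1) hold with known $\zeta,\rho\in[0,1)$. Run Algorithm 2.1 with $T=I$, $R\nabla f=\hat g$, and*

$$\tau=1,\qquad \kappa=1-\zeta,\qquad \lambda=\frac1{1+\zeta},\qquad B_k=\frac{\hat B}{1-\rho^2}.$$

*Then Assumptions 3.1–3.3 hold with $\nu=2$, and Theorems 3.1–3.4 apply.*

The proof is in Appendix A.

### 4.2 Sharpness of the bounds

We use two results of Carmon, Duchi, Hinder, and Sidford. Fix positive bounds on $f(x_0)-f_{\inf}$ and on the relevant Lipschitz constants, and leave the dimension unrestricted.

- On functions with a Lipschitz Hessian, every deterministic algorithm using exact values and derivatives needs $\Omega(\epsilon^{-3/2})$ evaluations in the worst case to reach $\|\nabla f\|\le\epsilon$ [2].
- On functions with a Lipschitz gradient and a Lipschitz Hessian, every deterministic algorithm using only exact values and gradients needs $\Omega(\epsilon^{-12/7})$ evaluations as $\epsilon\to0$ [3].

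**Proposition 4.1.** *For deterministic algorithms and dimension-independent bounds under (4.1), the exponent $3/2$ cannot be lowered. It cannot be attained if $\rho=1$. No finite bound exists for small $\epsilon$ if $\zeta=1$.*

*Proof.* The first claim follows from [2]. If $\rho=1$, then $\hat B=0$ is admissible and [3] applies.

Let $\phi$ be a smooth function with $\phi(t)=t$ for $t\ge-1$ that is constant for $t\le-2$. If $\zeta=1$, answer the first $n-1$ queries with value $0$, $\hat g=0$, and $\hat B=0$. These answers are admissible for $f(x)=\phi(e^{\mathsf T}x)$, where $e$ is a unit vector orthogonal to the queried points. The gradient has norm one at all of them. □

The relative form of the Hessian error matters. An absolute error bound $\delta>0$ admits $\hat B=0$ whenever $\nabla f$ is $\delta$-Lipschitz, so [3] rules out $\mathcal O(\epsilon^{-3/2})$ for every fixed $\delta$.

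The next example shows that supplying Hessians to the method of [11], or to cubic regularization, is not enough. It is justified in Appendix B.

**Example 4.1.** *Let $0<\epsilon\le1$, $f(\xi_1,\xi_2)=\xi_1^2/2+\phi(\epsilon\xi_2)$, and $x_0=(\epsilon,0)$. Consider a trust-region or cubic regularization method that uses exact Hessians, solves its subproblems exactly, and rejects steps that increase $f$. Let it choose its radius or regularization weight by any rule before receiving each iteration's gradient estimate. There are estimates with $\zeta=4/5$ for which $\|g_k\|>\epsilon$ for all $k\le\epsilon^{-2}/2$.*

### 4.3 Optimization by space decomposition

Partition the variables into non-overlapping blocks, as in [11, Section 5], and let $B_k$ be the block diagonal part of $\nabla^2f(x_k)$. The eigenvalue computation and all linear solves of Algorithm 2.1 then split into independent problems on the blocks.

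Assumption 3.3 becomes a block dominance condition: the discarded coupling $C_k=\nabla^2f(x_k)-B_k$ must satisfy $\|C_ks\|\le\rho\|B_ks\|$. This is a real restriction, but the coupling need not tend to zero. If it holds and $f$ is bounded from below with a Lipschitz Hessian, Theorem 3.2 gives $\mathcal O(\epsilon^{-3/2})$ in place of the $\mathcal O(\epsilon^{-2})$ of [11, Theorem 5.1]. No off-diagonal block is evaluated, and the gradients need only satisfy Assumption 3.2.

## 5 Discussions and conclusions

Under Assumptions 3.1–3.3 with $\nu=2$, distortions of fixed size in both the gradient and the Hessian leave the optimal nonconvex order intact. The number of probes per iteration and the factor multiplying $M$ in (3.4) depend only on those distortions.

The result is theoretical. The cap $N$ is very large, and it grows faster than any power of $(1-\rho)^{-1}$ as $\rho\to1$. We do not claim that this dependence is optimal, nor that the convex bound is. The algorithm also requires exact function values, symmetric curvature matrices, and known distortion bounds.

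For positive definite Hessians, Assumption 3.3 is stronger than the spectral equivalence provided by two-level Schwarz methods. Whether spectral equivalence suffices under Assumption 3.2 remains open.

## Appendix

### A Proofs of the claim after (3.2) and of Theorem 4.1

For (3.2), put $t=1/(\kappa'^2\lambda')$. Then

$$\|H_ks-t\hat Bs\|^2\le(\kappa'^{-2}-2t\lambda'+t^2)\|\hat Bs\|^2=\big(1-(\kappa'\lambda')^2\big)\|t\hat Bs\|^2.$$

*Proof of Theorem 4.1.* Assumption 3.1 holds with $H_k=\nabla^2f(x_k)$ and $\nu=2$.

Let $g=\nabla f(x)$. As in [11, Appendix F], take $R=\hat gg^{\mathsf T}/\|g\|^2$, or $R=I$ if $g=0$. Condition (4.1) gives $(1-\zeta)\|g\|\le\|\hat g\|\le(1+\zeta)\|g\|$ and

$$2g^{\mathsf T}\hat g\ge\|\hat g\|^2+(1-\zeta^2)\|g\|^2\ge\frac2{1+\zeta}\|\hat g\|^2.$$

This is Assumption 3.2. Expanding the squares gives

$$\|(H_k-B_k)s\|^2-\rho^2\|B_ks\|^2=\frac{\|(\hat B-H_k)s\|^2-\rho^2\|H_ks\|^2}{1-\rho^2}\le0,$$

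which is Assumption 3.3. □

### B Justification of Example 4.1

The initial gap and the Lipschitz constants of $\nabla f$ and $\nabla^2f$ are bounded uniformly in $\epsilon$. On the set where $\xi_1=\epsilon$ and $\xi_2\ge-1/\epsilon$, the gradient is $(\epsilon,\epsilon)$ and the Hessian is $H=\operatorname{diag}(1,0)$. Both $(\epsilon,-\epsilon/8)$ and $(0,\epsilon)$ have relative error below $4/5$.

For either estimate, the exact step solves $(H+tI)s=-\hat g$ with some $t>0$. With radius $\Delta$ we have $\|s\|=\Delta$. With regularization term $\omega\|s\|^3/3$ we have $t=\omega\|s\|$.

If $\Delta\ge\epsilon$, or respectively $\omega\le1/(4\epsilon)$, return $\hat g=(\epsilon,-\epsilon/8)$. Then

$$s=\Big(-\frac{\epsilon}{1+t},\ \frac{\epsilon}{8t}\Big).$$

A value $t\ge1/4$ would give $\|s\|<\epsilon$, which is impossible in both cases. Hence $t<1/4$, and $f$ changes by at least $\epsilon^2/(8t)-\epsilon^2/2>0$. The step is rejected.

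Otherwise return $\hat g=(0,\epsilon)$. The step leaves $\xi_1$ unchanged and reduces $\xi_2$ by $\Delta$ or by $\sqrt{\epsilon/\omega}$, each less than $2\epsilon$. The iterates therefore stay in the above set for $\epsilon^{-2}/2$ iterations. □
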